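\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\codim}{codim}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\xl}{\mathsf{x}}
\newcommand{\yl}{\mathsf{y}}
\newcommand{\zl}{\mathsf{z}}

\begin{document}
\title{Tractability through Low Rank:\\ The Degree of Lifted Probabilistic Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exchangeability makes inference polynomial in the number of individuals, but the general bound on the degree of the polynomial is exponential in the number of predicates. We ask what the best degree is for each particular model. For monadic and two-variable Markov logic networks with soft evidence, it is governed by the rank $r$ of the Hessian of the log-probability as a function of counts. When the number of logical variables per formula is bounded, inference has degree $O(r+1)$. Under the strong exponential time hypothesis, every such model requires degree $\Omega(r)$, even with its weights fixed. Up to additive constants, we determine the degree within a factor of two throughout the two-variable fragment, and exactly on a subclass. In particular, the exponent $2^w$ obtained from an exchangeable decomposition of width $w$ is essentially optimal for a model with a single formula.
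\end{abstract}

\section{Introduction}

Treewidth gives an algorithm for inference in graphical models, and it also gives a converse. Under standard hypotheses, no family of graphs of unbounded treewidth supports efficient inference for all potentials and domains (Chandrasekaran, Srebro, and Harsha 2008; Marx 2010).

Niepert and Van den Broeck (2014) showed that finite exchangeability is a second source of tractability, and that together with conditional independence it accounts for lifted inference in monadic and two-variable Markov logic. With $n$ individuals and $w$ binary attributes per individual, their sufficient statistic takes on the order of $n^{2^w-1}$ values. This is polynomial in $n$, but the degree exceeds a thousand when $w=10$. Some models with many attributes are plainly much easier. What property of the distribution sets the degree? Could an algorithm of a different kind do far better than one that enumerates the values of a statistic?

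We answer these questions for exact inference with soft evidence on the individuals. In the models above, the log-probability of a state is a polynomial in the number of individuals of each kind. Let $r$ be the rank of its Hessian. For a bounded number of logical variables per formula, we prove that the best possible degree is $\Theta(r+1)$ (Theorem~\ref{thm:main}). The upper bound is unconditional. The lower bound assumes the strong exponential time hypothesis, and applies to each fixed model and to all algorithms.

The answer is sharper in the two-variable fragment. There we identify the best way to condition on one linear statistic and exploit exchangeability with respect to another. Up to an additive constant, no algorithm can do better than halve the resulting degree (Theorem~\ref{thm:two}). For a subclass of models, the degree cannot be improved by more than an additive constant (Theorem~\ref{thm:exact}).

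Both directions pass through the rank of the joint probability table of two groups of individuals. We show that a small rank yields an algorithm for any exchangeable model, however it is represented. For Markov logic, a large rank survives reduction modulo a small prime. The model then becomes a mixture with many components over a finite field, and soft evidence can search these components for a satisfying assignment of a formula.

\section{A Case Study: Markov Logic}

\subsection{Networks and Counts}

A Markov logic network (MLN) $\Delta$ is a finite set of weighted formulas over unary and binary predicates, without quantifiers, constants or equality. Each true grounding of a formula $f$ with weight $w_f$ multiplies the weight of a world by $\exp(w_f)$, which we take to be a positive rational number. Throughout, \emph{each formula has at most two logical variables or contains only unary predicates}. This includes the two-variable fragment and all monadic MLNs. Let $d\ge2$ bound the number of logical variables in a formula.

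The \emph{cell} of an individual is the joint value of the ground atoms that mention no one else. Number the cells $1,\dots,q$, and let $x_i$ count the individuals in cell $i$. Given the cells, the atoms that link different pairs of individuals are independent. Summing them out leaves the weight
\begin{equation}\label{eq:phi}
\Phi(x)=\prod_i W_i^{x_i}R_{ii}^{x_i(x_i-1)/2}\ \prod_{i<j}R_{ij}^{x_ix_j}\ \prod_f\exp\bigl(w_f\,\#_f(x)\bigr).
\end{equation}
Here $W_i$ and $R_{ij}=R_{ji}$ are the positive rational weights of an individual and of a pair. The last product ranges over the formulas with more than two variables, and the integer polynomial $\#_f$ counts true groundings.

Equation~\eqref{eq:phi} defines $\Phi$ on all of $\Z^q$. Factoring its constants over a finite set $\mathcal P$ of primes gives
\[
\Phi(x)=\prod_{p\in\mathcal P}p^{H_p(x)},\qquad H=\log\Phi=\sum_{p\in\mathcal P}H_p\log p .
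\]
Each $H_p$ is an integer-valued polynomial of degree at most $d$, and $2H_p$ has integer coefficients. If $\Delta$ is monadic, so does $H_p$.

\subsection{The Degree of Lifted Inference}

\emph{Soft evidence} gives each individual $u$ a vector $\lambda_u\in\Q_{\ge0}^q$, the likelihood of an observation about $u$ under each cell. Hard evidence on unary atoms is a special case. Write $\lambda_u(z)=\sum_i\lambda_{ui}z_i$, and let $\Lambda$ be the linear functional on polynomials with $\Lambda(z^x)=\Phi(x)$. The total weight of the evidence is
\[
Z(\lambda)=\Lambda\bigl(\lambda_1(z)\cdots\lambda_n(z)\bigr).
\]
\emph{Marginal inference} is the computation of $Z(\lambda)/Z(\mathbf 1)$. Two such queries determine $Z(\lambda)$, since the evidence that puts everyone in cell~$1$ has known weight.

\begin{definition}[Degree]
The \emph{degree} $e(\Delta)$ is the infimum of all $a$ such that marginal inference in $\Delta$ has a bounded-error algorithm with running time $O(N^a)$, where $N\ge n$ is the bit length of the evidence.
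\end{definition}

Constants hidden in asymptotic notation may depend on the model, unless we say otherwise. The letter $c$ always denotes an absolute constant, not necessarily the same one. Our inference algorithms are deterministic. Our lower bounds use the randomized \emph{strong exponential time hypothesis}, SETH (Impagliazzo and Paturi 2001): for every $\varepsilon>0$ there is a $k$ such that $k$-SAT on $m$ variables has no bounded-error algorithm with running time $O(2^{(1-\varepsilon)m})$.

Earlier work bounds the degree from above. Van den Broeck (2011) proved that the two-variable fragment is liftable, and the formula of Beame et al.\ (2015) takes $O(n^{q+1})$ arithmetic operations. Van Bremen and Ku\v{z}elka (2021) improve on this when the graph of cell interactions has suitable cliques or independent sets. T\'oth and Ku\v{z}elka (2024) call attention to the degree, and retain $q+1$ as the effective worst-case bound. The lifted width of Taghipour, Davis, and Blockeel (2013) bounds the cost of lifted variable elimination, and Bui, Huynh, and de Salvo Braz (2012) lift inference with distinct soft evidence on one unary predicate. The lower bounds of Jaeger (2015) and Beame et al.\ (2015) concern larger languages or treat the formulas as input. They do not bound the degree of a given liftable model.

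\section{The Rank of an Exchangeable Model}

This section gives an algorithm whose cost depends on a rank in place of the number of count vectors. We then bound that rank by the Hessian.

\subsection{Hankel Rank and Probabilistic Inference}

Split the individuals into two groups with count vectors $a$ and $b$. Their joint weight is $\Phi(a+b)$. Write $|a|=\sum_i a_i$.

\begin{definition}[Hankel Rank]
For a function $\Phi:\N^q\to\Q$, let $s(n)$ be the rank of the matrix $M_n=(\Phi(a+b))$ indexed by all $a,b\in\N^q$ with $|a|,|b|\le n$.
\end{definition}

\begin{theorem}\label{thm:blackbox}
Let $\Phi:\N^q\to\Q$ be any function that can be evaluated in time $B$ whenever $|x|\le2n$. Given an integer $s\ge\max(1,s(2n))$, one can compute $Z(\lambda)$ in time $O((sBN)^c)$.
\end{theorem}

\begin{proof}
Let $\mathcal H$ be the set of $a\in\N^q$ with $|a|\le n$ and $\prod_i(a_i+1)\le s$. It has at most $s(1+\log s)^{q-1}$ elements. We claim that each row $a$ of $M_n$ is a linear combination of rows $a'\in\mathcal H$ with $|a'|\le|a|$.

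Use induction in the graded lexicographic order. If $a\notin\mathcal H$, more than $s$ vectors $a'$ lie coordinatewise below $a$, so their rows in $M_{2n}$ satisfy a nontrivial linear relation. Let $a^*$ be the largest vector that occurs in it. Evaluate the relation at the columns $b+a-a^*$ with $|b|\le n$. This expresses row $a$ of $M_n$ through earlier rows, and the claim follows. By symmetry it also holds for columns.

Set $f_0=1$. For $u=1,\dots,n$, find a polynomial $f_u$ of degree at most $u$, with exponents in $\mathcal H$, such that
\[
\Lambda(f_uz^b)=\Lambda(f_{u-1}\lambda_uz^b)\qquad\text{for all }b\in\mathcal H .
\]
This linear system is solvable by the claim for rows. By the claim for columns, a solution satisfies the equation for all $|b|\le n$. Thus $\Lambda(f_u\lambda_{u+1}\cdots\lambda_n)$ does not depend on $u$, and $Z(\lambda)=\Lambda(f_n)$. If we solve each system by Cramer's rule on a maximal nonsingular subsystem and keep a common denominator, each step adds only polynomially many bits.
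\end{proof}

\subsection{Interaction Rank}

\begin{definition}[Interaction Rank]
The \emph{interaction rank} of an MLN is $r=\max_{x\in\mathbb R^q}\rank\nabla^2H(x)$.
\end{definition}

The gradient $\nabla H(x)$ is the mean field that a population with counts $x$ exerts on an individual. The interaction rank is the dimension of the set of these fields.

\begin{theorem}\label{thm:hankel}
Every MLN satisfies $s(n)=O(n^{d(4r+1)})$.
\end{theorem}

The proof is in the appendix. It shows that the powers of a polynomial of low Hessian rank have few linearly independent translates. Consequently a large minor of $M_n$, regarded as a polynomial in the weights, would vanish to an order greater than its degree. Theorems~\ref{thm:blackbox} and~\ref{thm:hankel} give the following bound.

\begin{corollary}\label{cor:upper}
Every MLN satisfies $e(\Delta)\le cd(r+1)$.
\end{corollary}

\subsection{Markov Logic Case Study}

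Consider the formulas
\[
w_{ij}\quad \mathtt A_i(\xl)\land\mathtt A_j(\yl)\land\mathtt B_{ij}(\zl),\qquad 1\le i\le j\le k .
\]
If $a_i$ and $b_{ij}$ count the true atoms of each predicate, then $H=\sum w_{ij}a_ia_jb_{ij}$. There are $2^{\Theta(k^2)}$ cells, and for nonzero weights $H$ depends on $\Theta(k^2)$ counts. Since $H$ is linear in the $b_{ij}$, its Hessian has rank at most $2k$. The degree is therefore at most linear in $k$. Adding further unary predicates and formulas with one logical variable leaves this bound unchanged, because such formulas contribute linear terms to $H$.

\section{Conditioning on a Statistic}

For two-variable MLNs the Hessian is the constant matrix $J=(\log R_{ij})$, and
\begin{equation}\label{eq:bichar}
\Phi(a+b)=\Phi(a)\Phi(b)\exp(a^\top Jb).
\end{equation}
This permits a faster algorithm with a direct statistical meaning.

\subsection{Statistic Width}

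\begin{definition}[Statistic Width]
For a real $k\times k'$ matrix $J$, let $\nu(J)$ be the minimum of $\codim U+\codim V$ over subspaces $U\subseteq\Q^k$ and $V\subseteq\Q^{k'}$ with $U^\top JV=0$. The \emph{statistic width} of a two-variable MLN is $\nu=\nu(J)$, where $J$ is its Hessian.
\end{definition}

\begin{theorem}\label{thm:condition}
Every two-variable MLN satisfies $e(\Delta)\le\nu+c$.
\end{theorem}

\begin{proof}
Take $U$ and $V$ attaining $\nu$. As $J$ is symmetric, we may replace them by $U\cap V$ and $U+V$, so assume $U\subseteq V$. Let $T_U$ and $T_V$ be integer matrices with kernels $U$ and $V$. The statistics $T_Ux$ and $T_Vx$ take $O(n^{\codim U})$ and $O(n^{\codim V})$ values, and the first determines the second. Adding one individual at a time lists their values, with a representative count vector for each.

Fix a value of $T_Vx$ with representative $\hat x$. By~\eqref{eq:bichar}, for $u\in U\cap\Z^q$ the ratio $\Phi(x+u)/\Phi(x)$ is the same for all integer $x\in\hat x+V$. It is therefore a homomorphism from $U\cap\Z^q$ to the positive rationals. This lattice is a direct summand of $\Z^q$, so composing with a fixed projection extends the homomorphism to one of the form $x\mapsto\prod_i\beta_i^{x_i}$. Hence on $\hat x+V$,
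\[
\Phi(x)=f(T_Ux)\prod_i\beta_i^{x_i},
\]
where $f$ can be evaluated at representatives. Absorb $\beta$ into the likelihoods and compute the total weight of each value of $T_Ux$ by dynamic programming over the individuals. Multiply by $f$, and sum over the values compatible with $T_V\hat x$. Repeating this for every value of $T_Vx$ takes $O(n^{\nu+c})$ operations on numbers with $O(N^2)$ bits.
\end{proof}

Thus, given one statistic, the distribution is a product measure times a function that is partially exchangeable with respect to a second statistic. The width can be read from the distribution itself, as the appendix shows.

\begin{prop}\label{prop:width}
Every two-variable MLN satisfies $s(n)=\Theta(n^\nu)$ and $r\le\nu\le2r$.
\end{prop}

\subsection{Markov Logic Case Study}

Let $p_1,\dots,p_k$ be distinct primes, and consider
\[
\log p_i\quad\mathtt{Leader}(\xl)\land\mathtt{Adopts}_i(\yl),\qquad1\le i\le k .
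\]
With $h$ leaders and $g_i$ adopters of item $i$, the weight is $\prod_ip_i^{hg_i}$. By unique factorization, any sufficient statistic must distinguish all values of $(hg_1,\dots,hg_k)$, and so takes at least $n^k$ values. Yet $U=V=\{h=0\}$ shows that $\nu\le2$. The degree is bounded independently of $k$.

\section{Rank and Intractability}

We turn to the converse. We first show that a large mixture over a finite field makes inference hard, and then that a large rank supplies such a mixture.

\subsection{Mixtures over Finite Fields}

Call an odd prime $\ell\notin\mathcal P$ \emph{suitable} if $\Delta$ is monadic or every $p\in\mathcal P$ is a square modulo $\ell$. In either case $\Phi\bmod\ell$ has period $\ell-1$ in every coordinate. Fourier inversion gives unique coefficients $\chi(z)\in\F_\ell$ with
\begin{equation}\label{eq:mixture}
\Phi(x)\equiv\sum_{z\in(\F_\ell^*)^q}\chi(z)z^x\pmod\ell\qquad(x\in\Z^q).
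\end{equation}
This is a finite-field analogue of a de Finetti mixture. Let $\mu(\ell)$ be the number of nonzero coefficients.

\begin{theorem}\label{thm:sat}
Consider finitely many MLNs. Suppose that for every large $X$, one of them has a suitable prime $\ell\le X$ with $\mu(\ell)\ge X^{\sigma-o(1)}$. Under SETH, one of them has degree at least $\sigma-cd$.
\end{theorem}

\begin{proof}
We may assume $\sigma>2$. Given a $k$-CNF formula on $m$ variables, put $X=\lceil2^{m/(\sigma-2)}\rceil$. We run the following test for each of the MLNs and each suitable prime $\ell\le X$. Let $S=\{z/z_1:\chi(z)\ne0\}$. For large $m$, at least one of these choices has $|S|\ge\mu(\ell)/\ell\ge2^{m+4}$. The test does not need to know $S$.

The appendix constructs, in time $\ell\cdot\mathrm{poly}(m)$, a threshold $\tau$ and a random \emph{cost function}
\[
\kappa(z)=\sum_jv_j(L_j(z)).
\]
There are $\mathrm{poly}(m)$ linear forms $L_j$ over $\F_\ell$, and each $v_j:\F_\ell\to\N$ is bounded by $\mathrm{poly}(m)$. These polynomials may depend on $k$. The cost function has two properties.
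\begin{itemize}
\item[(i)] If the formula is unsatisfiable, then $\kappa(z)>\tau$ for all $z\in S$.
\item[(ii)] If it is satisfiable and $|S|\ge2^{m+4}$, then with probability at least $1/\mathrm{poly}(m)$ exactly one $z\in S$ has $\kappa(z)\le\tau$.
\end{itemize}

Let $t$ be an indeterminate. For each $j$ and each $y\in\F_\ell$, introduce $v_j(y)$ individuals with likelihood form $L_j(z)+(t-y)z_1$. Add $h$ individuals with form $z_1$, trying each $h\in\{0,\dots,\ell-2\}$. Represent residues by integers in $\{1,\dots,\ell\}$. There are $n\le X^{1+o(1)}$ individuals, and $Z$ is a polynomial in $t$ of degree at most $n$. We obtain it by inference at $t=0,\dots,n$ and interpolation over $\Q$. Its denominators are prime to $\ell$. By~\eqref{eq:mixture} and homogeneity,
\[
Z\equiv\sum_{z\in S}\chi_n(z)\prod_j\prod_{y\in\F_\ell}\bigl(L_j(z)-y+t\bigr)^{v_j(y)},
\qquad \chi_n(z)=\sum_{\alpha\in\F_\ell^*}\chi(\alpha z)\alpha^n .
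\]
The product belonging to $z$ vanishes at $t=0$ to order exactly $\kappa(z)$. Moreover, for each $z\in S$, Fourier inversion on $\F_\ell^*$ shows that $\chi_n(z)\ne0$ for some choice of $h$.

Accept if $Z\bmod\ell$ is not divisible by $t^{\tau+1}$ for some $h$. By (i), an unsatisfiable formula is never accepted. By (ii), a satisfiable one is accepted with high probability within $\mathrm{poly}(m)$ repetitions.

Each inference query has length $X^{1+o(1)}$. If all the MLNs have $O(N^a)$ algorithms, the total time is $O(X^{a+cd})$, including arithmetic on the answers. The exponent does not depend on $k$, so SETH requires $a+cd\ge\sigma-2$.
\end{proof}

\subsection{From Rank to Mixtures}

Say that $\Phi$ has \emph{growth at least} $\rho$ if, for all large $n$, some matrix $(\Phi(a+b))$ indexed by integer vectors of norm $O(n)$ has rank $\Omega(n^\rho)$. Negative coordinates are allowed.

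\begin{prop}\label{prop:sieve}
If $\Phi$ has growth at least $\rho$, then for every large $X$ there is a suitable prime $\ell\le X$ with $\mu(\ell)=\Omega(X^{\rho/d})$.
\end{prop}

\begin{proof}
Take a nonsingular submatrix of size $R=\Omega(n^\rho)$ and clear its denominators using primes in $\mathcal P$. Its determinant is a nonzero integer of absolute value $\exp(O(Rn^d))$. By~\eqref{eq:mixture}, its rank modulo a suitable prime is at most $\mu(\ell)$. Hence $\ell^{\lceil R/2\rceil}$ divides the determinant whenever $\mu(\ell)\le R/2$. The sum of $\log\ell$ over these primes is therefore $O(n^d)$.

Every prime congruent to $1$ modulo $8\prod_{p\in\mathcal P}p$ is suitable, by quadratic reciprocity. By the prime number theorem for progressions, the sum of $\log\ell$ over such primes up to $X$ is $\Omega(X)$. Take $n=\lfloor\varepsilon X^{1/d}\rfloor$ for a small constant $\varepsilon$. One of these primes then has $\mu(\ell)>R/2$.
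\end{proof}

\begin{theorem}\label{thm:growth}
For every MLN, $\Phi$ has growth at least $r/(4d)$.
\end{theorem}

The proof, given in the appendix, finds a large submatrix that becomes diagonally dominant after scaling.

\subsection{Markov Logic Case Study}

We can now state the main results.

\begin{theorem}\label{thm:main}
Under SETH, every MLN satisfies
\[
\frac{r}{4d^2}-cd\ \le\ e(\Delta)\ \le\ cd(r+1).
\]
In particular $e(\Delta)=\Theta(r+1)$, with constants depending only on $d$. A family of MLNs with bounded $d$ has bounded degree if and only if it has bounded interaction rank.
\end{theorem}

\begin{proof}
The upper bound is Corollary~\ref{cor:upper}. Theorem~\ref{thm:growth} and Proposition~\ref{prop:sieve} allow $\sigma=r/(4d^2)$ in Theorem~\ref{thm:sat}. Finally $e(\Delta)\ge1$, since the answer depends on the evidence for every individual.
\end{proof}

\begin{theorem}\label{thm:two}
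Under SETH, every two-variable MLN satisfies $\nu/2-c\le e(\Delta)\le\nu+c$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:condition}. Propositions~\ref{prop:width} and~\ref{prop:sieve} allow $\sigma=\nu/2$ in Theorem~\ref{thm:sat}.
\end{proof}

The factor of two disappears when a single weight generates the multiplicative group of the field.

\begin{theorem}\label{thm:exact}
Fix monadic formulas $f$ with at most two logical variables each, and integers $k_f$. For a prime $\gamma$, let $\Delta_\gamma$ give $f$ the weight $k_f\log\gamma$. Then $e(\Delta_\gamma)\le r+c$. Under SETH, $e(\Delta_\gamma)\ge r-c$ for all but at most two primes $\gamma$.
\end{theorem}

\begin{proof}
Here $J=A\log\gamma$ for a fixed integer matrix $A$ of rank $r$. Taking $U=\ker A$ and $V=\Q^q$ gives $\nu\le r$, and hence the upper bound.

Suppose $\gamma$ is a primitive root modulo an odd prime $\ell$. The rows of $(\gamma^{a^\top Ab})$, for $a,b\in(\Z/(\ell-1))^q$, are characters. There are $\Omega(\ell^r)$ distinct rows, and distinct characters are linearly independent. Equations~\eqref{eq:bichar} and~\eqref{eq:mixture} give $\mu(\ell)=\Omega(\ell^r)$.

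Heath-Brown (1986, Theorem~1) proved that for any three distinct primes, there are $\Omega(X/\log^2X)$ primes $\ell\le X$ for which one of the three is a primitive root. The largest such $\ell$ is $X^{1-o(1)}$. Theorem~\ref{thm:sat} with $\sigma=r$ thus applies to any three of the models $\Delta_\gamma$.
\end{proof}

For example, take the single formula
\[
\log\gamma\quad\bigwedge_{i=1}^w\bigl(\mathtt P_i(\xl)\Leftrightarrow\mathtt P_i(\yl)\bigr).
\]
It has an exchangeable decomposition of width $w$, and $H=\log\gamma\sum_ix_i^2$ has interaction rank $2^w$. Under SETH, for at least one $\gamma\in\{2,3,5\}$ its degree is within an absolute constant of $2^w$. This holds although the model is partially exchangeable with respect to $\sum_ix_i^2$, which has at most $n^2$ values. A sufficient statistic with few values therefore does not by itself guarantee a small degree.

\section{Discussion and Conclusion}

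Exchangeability guarantees that the degree is finite, and rank determines its size. For two-variable models, the combination of conditioning and partial exchangeability proposed by Niepert and Van den Broeck (2014) is close to optimal among all algorithms, once the two statistics are chosen well.

The lower bounds have limits. They concern exact marginals, and they use likelihoods on the entire cell of an individual. They do not cover hard evidence alone, for which a fixed model has only polynomially many inequivalent queries at each domain size. The upper bounds do cover hard evidence and the partition function. We have not treated hard formulas or quantifiers. We leave open the dependence on $d$ in Theorem~\ref{thm:main}, and whether every two-variable MLN has degree at least $\nu-c$.

\subsubsection*{Lifted Inference and Rank}

Several earlier uses of rank are related to ours. Barvinok (1996) computes permanents of bounded rank by expanding products of linear forms in few variables, as our dynamic program does. Van den Broeck and Darwiche (2013) bound the cost of binary evidence by its Boolean rank, which is a property of the evidence and not of the model. The statistic width equals the noncommutative rank of the space spanned by the matrices $\nabla^2H_p$ (Fortin and Reutenauer 2004).

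Theorem~\ref{thm:blackbox} combines the Hankel realization of Carlyle and Paz (1971) with an index set known from multivariate Prony methods (Sauer 2018). The proof of Theorem~\ref{thm:hankel} uses interpolation determinants in the manner of Laurent (1991). Proposition~\ref{prop:sieve} extends the divisibility argument by which a fixed integer has large order modulo most primes (see Erd\H{o}s and Murty 1999).

\appendix

\section{Proof of Theorem~\ref{thm:hankel}}

We use the square case of the Waldschmidt--Masser theorem (Waldschmidt 1981; see Dasgupta 2023, Theorem~1.6). \emph{If a $k\times k$ matrix $J$ of logarithms of algebraic numbers has rank less than $k/2$, then $\nu(J)<k$.}

\begin{lemma}\label{lem:logs}
Let $J=\sum_{p\in\mathcal P}A_p\log p$ with rational matrices $A_p$, and let $\nu=\nu(J)$.
\begin{itemize}
\item[(a)] Some $\nu\times\nu$ submatrix $J'$ has $\nu(J')=\nu$.
\item[(b)] For all complex $\alpha_p$, we have $\rank\sum_p\alpha_pA_p\le\nu\le2\rank J$.
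\end{itemize}
\end{lemma}

\begin{proof}
For a rational subspace $V$, let $V^\perp$ consist of the rational $u$ with $u^\top JV=0$. The function $\varphi(V)=\codim V+\codim V^\perp$ is submodular and has minimum $\nu$. Its minimizers are thus closed under intersection, and there is a least one, $V_0$. If $J$ has more than $\nu$ columns, then $V_0\ne0$. Delete a column at which some vector of $V_0$ is nonzero. Subspaces supported on the other columns do not contain $V_0$, so they have $\varphi\ge\nu+1$, and the deletion lowers their value by one. Deletion cannot increase $\nu$, so it preserves $\nu$. Repeating this for columns and rows proves (a).

The logarithms of primes are linearly independent over $\Q$. Hence $U^\top JV=0$ implies $U^\top A_pV=0$ for every $p$, which gives the first inequality of (b). The second is the Waldschmidt--Masser theorem applied to $J'$.
\end{proof}

The next fact is classical (compare Hartman and Nirenberg 1959).

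\begin{lemma}\label{lem:fibers}
Let the Hessian of a complex polynomial $G$ attain its maximum rank at $x_0$, with kernel $K$. Then $\nabla G$ is constant on $x_0+K$.
\end{lemma}

\begin{proof}
Near $x_0$ the map $\nabla G$ has constant rank, so locally its image and its fibers are manifolds. The tangent space of a fiber at $x$ is $\ker\nabla^2G(x)$. By symmetry of the Hessian, this is the annihilator of the tangent space of the image at $\nabla G(x)$, and so it is constant along the fiber. The local fiber through $x_0$ is therefore open in $x_0+K$. Since $\nabla G$ is polynomial, it is constant on that entire subspace.
\end{proof}

\begin{lemma}\label{lem:powers}
Let $G$ be a complex polynomial of degree at most $d$ whose Hessian has maximum rank $k$. For each $h\ge1$, the powers $1,G,\dots,G^h$ lie in a translation-invariant space of polynomials of dimension $O(h^{2k+1})$.
\end{lemma}

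\begin{proof}
If $k=0$, then $G$ is affine and the span of its powers suffices. Otherwise choose affine coordinates $x=(x',x'')$, with $x'\in\mathbb C^k$, such that the Hessian at the origin has kernel $\{x'=0\}$. For small $\xi\in\mathbb C^k$, its kernel at $(\xi,0)$ is $\{x'=Q(\xi)x''\}$ for a rational matrix function $Q$. Put $y(\xi,x)=x'-Q(\xi)x''$. By Lemma~\ref{lem:fibers}, whenever $y(\xi,x)=\xi$ we have
\[
G(x)=g(\xi,x):=G(\xi,0)+\nabla G(\xi,0)\cdot\bigl(x-(\xi,0)\bigr).
\]
Fix a small polydisc $|\xi_i|\le\varepsilon$. For small $x$, the map $\xi\mapsto y(\xi,x)$ contracts it into its interior and has a unique fixed point. The multivariate Lagrange formula in its integral form (Good 1960) evaluates a holomorphic function at that point:
\[
G(x)^j=\frac1{(2\pi\mathrm i)^k}\oint_{|\xi_1|=\dots=|\xi_k|=\varepsilon}
\frac{g(\xi,x)^j\,\det\bigl(I-\partial_\xi y(\xi,x)\bigr)}{\prod_i\bigl(\xi_i-y_i(\xi,x)\bigr)}\,d\xi .
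\]

For each $\xi$, let $\Theta_\xi$ be the span of the $k+1$ linear forms $\nabla G(\xi,0)\cdot x$ and $y_i(\xi,x)$. These depend rationally on $\xi$, so the Zariski closure $\Theta$ of $\bigcup_\xi\Theta_\xi$ is a cone of dimension at most $2k+1$. Define
\[
E=\operatorname{span}\{\,P\,\theta^m:\ \deg P\le k,\ \theta\in\Theta,\ 0\le m\le dh\,\}.
\]
This space is translation invariant. The span of the powers $\theta^m$ with $\theta\in\Theta$ is dual to the space of forms of degree $m$ restricted to $\Theta$. The growth of the Hilbert function of $\Theta$ therefore gives $\dim E=O(h^{2k+1})$.

Expand the denominator of the integrand in geometric series. The determinant has degree at most $k$ in $x$, and the remaining factor is a power series in forms from $\Theta_\xi$. By polarization, a product of $m$ such forms is a linear combination of $m$th powers of such forms. Thus, for each $\xi$, the Taylor polynomial in $x$ of the integrand up to degree $dh$ belongs to $E$. For $j\le h$, its integral is $G^j$.
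\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hankel}]
Fix algebraically independent numbers $\alpha_p$ and put $G=\sum_p\alpha_pH_p$. Lemma~\ref{lem:logs}(b), applied to $\nabla^2H$ at each rational point, shows that $\nabla^2G$ has rank at most $2r$ at those points, and hence everywhere.

Take a nonsingular $R\times R$ submatrix of $M_n$, and replace each prime $p$ by an indeterminate $t_p$. Its determinant
\[
D(t)=\det\Bigl(\prod_pt_p^{H_p(a+b)}\Bigr)
\]
is a nonzero Laurent polynomial with integer coefficients and exponents $O(Rn^d)$. It therefore vanishes at $(1,\dots,1)$ to order at most $CRn^d$, for a constant $C$ depending on the model. Substitute $t_p=\exp(\alpha_p\zeta)$. The order of vanishing at $\zeta=0$ is the same, since a nonzero homogeneous polynomial with rational coefficients cannot vanish at $(\alpha_p)$.

The matrix is now $(\exp(\zeta G(a+b)))$. By Lemma~\ref{lem:powers}, the coefficients of $1,\zeta,\dots,\zeta^h$ in all its columns lie in one space of dimension $R_h=O(h^{4r+1})$. If $R>R_h$, constant row operations make $R-R_h$ rows divisible by $\zeta^h$. In either case $h(R-R_h)\le CRn^d$. With $h=\lceil2Cn^d\rceil$ we obtain $R\le2R_h=O(n^{d(4r+1)})$.
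\end{proof}

\section{Proof of Proposition~\ref{prop:width}}

\begin{proof}
The inequalities $r\le\nu\le2r$ follow from Lemma~\ref{lem:logs}(b). Choose $U,V$ attaining $\nu$, and partition the rows of $M_n$ by $a\bmod U$ and its columns by $b\bmod V$. There are $O(n^\nu)$ blocks, and each has rank one by~\eqref{eq:bichar}. Hence $s(n)=O(n^\nu)$.

For the lower bound assume $\nu\ge1$. We use the square case of the zero estimate of Masser (1981; see Dasgupta 2023, Section~5.4). \emph{If $J'$ is a real $k\times k$ matrix with $\nu(J')=k$, there is an $\varepsilon>0$ such that, for all large $m$, no nonzero polynomial of degree less than $\varepsilon m$ vanishes at all the points}
\[
\bigl(\exp((a^\top J')_1),\dots,\exp((a^\top J')_k)\bigr),\qquad a\in\{0,\dots,m\}^k .
\]
Apply this to the submatrix of Lemma~\ref{lem:logs}(a), with $m=\lfloor n/\nu\rfloor$ and $\varepsilon\le1$. It says that the columns of $(\exp(a^\top J'b))$ with $|b|<\varepsilon m$ are linearly independent. There are $\Omega(n^\nu)$ of them, and by~\eqref{eq:bichar} they form a rescaled submatrix of $M_n$.
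\end{proof}

\section{Continued Proof of Theorem~\ref{thm:sat}}

\begin{proof}
It remains to construct the cost function. We may assume that the formula has $m'$ distinct nonempty clauses, with $1\le m'\le(2m)^k$. The points of $S$ have first coordinate $1$. A uniformly random linear form therefore takes uniform and pairwise independent values on them.

\emph{Encoding assignments.} Choose independent random linear forms $A_1,\dots,A_m$, and put $\theta_i(z)=A_i(z)/\ell\in\mathbb R/\Z$. Let $\eta=1/(12m)$, $I_0=[\eta,\frac12-\eta]$ and $I_1=[\frac12+\eta,1-\eta]$. Say that $z$ \emph{encodes} $b\in\{0,1\}^m$ if $\theta_i(z)\in I_{b_i}$ for all $i$.

Suppose $|S|\ge2^{m+4}$. Since $|S|\le\ell^q$, we have $\ell\ge12m$ for large $m$. A given point then encodes a given assignment with probability at least $(\frac12-3\eta)^m\ge2^{-m-1}$. The expected number of points of $S$ that encode it is at least $8$. By Chebyshev's inequality, some point does so with probability at least $7/8$.

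\emph{Testing clauses.} Let $F$ be the Fej\'er mean of degree $D$ of the indicator of $[\frac12,1)$. This trigonometric polynomial takes values in $[0,1]$, and on $I_0\cup I_1$ it differs from the indicator by at most $1/(2D\eta)$. Take $D=\lceil4km'/\eta\rceil$. For each clause, multiply the factors $1-F(\theta_i)$ for its positive literals and $F(\theta_i)$ for its negative literals. Let $Y(z)$ be the sum of these products. If $z$ encodes $b$, then $Y(z)$ is within $1/8$ of the number of clauses that $b$ violates.

Expanding the products into exponentials and taking real parts gives
\[
Y(z)=\sum_{j=1}^Tg_j(L_j(z)),\qquad T\le m'(2D+1)^k .
\]
Here each $L_j$ is an integer combination of the $A_i$, and $g_j(y)=\operatorname{Re}(\beta_je^{2\pi\mathrm iy/\ell})$ with $|\beta_j|\le1$. Let $v_j(y)$ be a nonnegative integer within $1$ of $8T(1+g_j(y))$, and set $\tau=8T^2+2T$. The sum $\sum_jv_j(L_j(z))$ is at most $\tau$ if $z$ encodes a satisfying assignment. It is at least $8T^2+6T$ if $z$ encodes any other assignment.

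For each $i$, add a term that charges $\tau+1$ when $\theta_i(z)\notin I_0\cup I_1$. Now the cost is at most $\tau$ exactly when $z$ encodes a satisfying assignment. This proves (i), which further nonnegative terms preserve.

\emph{Isolating a point.} We finish as in Valiant and Vazirani (1986). Let $S'$ be the set of points of $S$ with cost at most $\tau$. Under the hypotheses of (ii), it is nonempty with probability at least $7/8$. Choose $j$ uniformly from $\{0,\dots,\lceil2q\log_2\ell\rceil+2\}$, and choose $j$ further random linear forms. For each, charge $\tau+1$ unless its value lies in $\{0,\dots,(\ell-1)/2\}$.

Each form retains a point with probability between $1/2$ and $2/3$. If $S'\ne\emptyset$, then for some $j$ in the given range the expected number $E$ of retained points lies in $[1/4,1/2]$. By pairwise independence, exactly one is retained with probability at least $E-E^2\ge3/16$. As $\log\ell=O(m)$, this proves (ii).
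\end{proof}

\section{Proof of Theorem~\ref{thm:growth}}

\begin{proof}
We work with restrictions of $H$ to affine sublattices of $\Z^q$, written in integer coordinates. Each has the form $\sum_pH_p\log p$ with rational polynomials $H_p$, and a lower bound on its growth also holds for $\Phi$. Consider one such polynomial, again called $H$, of degree $j\ge2$. Let $\bar H=\sum_p\bar H_p\log p$ be its homogeneous part of degree $j$, and let $\rho$ be the maximum rank of $\nabla^2\bar H$. We prove two statements.
\begin{enumerate}
\item The function $\exp H$ has growth at least $\rho$.
\item On some affine sublattice, $H$ has degree less than $j$, and the maximum rank of its Hessian drops by at most $4\rho$.
\end{enumerate}
After at most $d-1$ applications of (2), the polynomial is affine and its Hessian is zero. If $r>0$, some stage therefore has $\rho\ge r/(4d)$, and (1) proves the theorem. The case $r=0$ is trivial.

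To prove (1), choose an integer point $x_0$ and $\rho$ coordinates on which $\nabla^2\bar H(x_0)$ has a nonsingular principal submatrix. For $y$ supported on these coordinates, put $G_n(y)=n^{-j}H(nx_0+ny)$. The coefficients of $G_n$ converge to those of $\bar H(x_0+y)$. Hence there are balls $B'\subseteq B$ about $0$ in $\mathbb R^\rho$ with the following properties for all large $n$. First, any two Hessians of $G_n$ on $3B$ differ by at most $1/2$ in operator norm. Second, by the inverse function theorem, for every $b\in B'$ there is an $a\in B$ with
\[
\nabla G_n(a+b)=\nabla G_n(b)+b .
\]
Round $a$ to a point $a(b)\in n^{-1}\Z^\rho$, and define
\[
f_b(y)=G_n(a(b)+y)-G_n(y)-\tfrac12\|y\|^2 .
\]
Its Hessian on $B'$ is at most $-\frac12I$. Its gradient at $b$ has norm at most $C/n$, where $C$ is independent of $b$ and $n$. Thus
\[
f_b(b')-f_b(b)\le\frac Cn\|b'-b\|-\frac14\|b'-b\|^2\qquad(b'\in B').
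\]

Fix an integer $L\ge8C$ so large that $\sum_{v\in\Z^\rho\setminus\{0\}}\exp(-L^2\|v\|^2/8)<1$. Let $b,b'$ range over the $\Omega(n^\rho)$ points of $B'\cap(L/n)\Z^\rho$. Scaling rows and columns turns the matrix $(\exp H(nx_0+na(b)+nb'))$ into
\[
\Bigl(\exp\bigl(n^j(f_b(b')-f_b(b))\bigr)\Bigr).
\]
Its diagonal entries are $1$. Since $j\ge2$, the entry with $b'-b=Lv/n$ is at most $\exp(-L^2\|v\|^2/8)$. The matrix is strictly diagonally dominant, and so it is nonsingular. This proves (1).

To prove (2), let $k$ be the maximum rank of $\sum_p\alpha_p\nabla^2\bar H_p(x)$ over all $\alpha$ and $x$. The maximum is attained at a rational point, so Lemma~\ref{lem:logs}(b) gives $k\le2\rho$. Choose integers $\alpha_p$ and an integer point $x_0$ that attain $k$, and such that $\nabla^2H(x_0)$ also has maximum rank. This is possible because both conditions are nonempty and Zariski open. Put $G=\sum_p\alpha_p\bar H_p$ and $K=\ker\nabla^2G(x_0)$. This is a rational subspace of codimension $k$.

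By Lemma~\ref{lem:fibers}, at every $x\in x_0+K$ near $x_0$ the matrix $\nabla^2G(x)$ has kernel exactly $K$. For such $x$ and for $u,v\in K$, we have $u^\top\nabla^2\bar H_p(x)v=0$. Otherwise, in suitable bases, a $(k+1)\times(k+1)$ minor of $\nabla^2G(x)+t\nabla^2\bar H_p(x)$ would have a nonzero linear term in $t$, contradicting the maximality of $k$. This is the argument of Flanders (1962).

Every $\bar H_p$ is therefore affine on $x_0+K$, and $H$ has degree less than $j$ there. Restricting a bilinear form to a subspace of codimension $k$ lowers its rank by at most $2k\le4\rho$. The sublattice $x_0+(K\cap\Z^{q'})$, where $q'$ is the current number of coordinates, proves (2).
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Barvinok, A. 1996. Two algorithmic results for the traveling salesman problem. \emph{Mathematics of Operations Research} 21(1):65--84.

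Beame, P.; Van den Broeck, G.; Gribkoff, E.; and Suciu, D. 2015. Symmetric weighted first-order model counting. In \emph{Proceedings of PODS}.

Bui, H.; Huynh, T.; and de Salvo Braz, R. 2012. Exact lifted inference with distinct soft evidence on every object. In \emph{Proceedings of AAAI}.

Carlyle, J., and Paz, A. 1971. Realizations by stochastic finite automata. \emph{Journal of Computer and System Sciences} 5(1):26--40.

Chandrasekaran, V.; Srebro, N.; and Harsha, P. 2008. Complexity of inference in graphical models. In \emph{Proceedings of UAI}.

Dasgupta, S. 2023. Ranks of matrices of logarithms of algebraic numbers I: The theorems of Baker and Waldschmidt--Masser. arXiv:2303.02037.

Erd\H{o}s, P., and Murty, M.~R. 1999. On the order of $a$ (mod $p$). \emph{CRM Proceedings and Lecture Notes} 19:87--97.

Flanders, H. 1962. On spaces of linear transformations with bounded rank. \emph{Journal of the London Mathematical Society} 37:10--16.

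Fortin, M., and Reutenauer, C. 2004. Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank. \emph{S\'eminaire Lotharingien de Combinatoire} 52.

Good, I.~J. 1960. Generalizations to several variables of Lagrange's expansion, with applications to stochastic processes. \emph{Proceedings of the Cambridge Philosophical Society} 56:367--380.

Hartman, P., and Nirenberg, L. 1959. On spherical image maps whose Jacobians do not change sign. \emph{American Journal of Mathematics} 81:901--920.

Heath-Brown, D.~R. 1986. Artin's conjecture for primitive roots. \emph{Quarterly Journal of Mathematics} 37:27--38.

Impagliazzo, R., and Paturi, R. 2001. On the complexity of $k$-SAT. \emph{Journal of Computer and System Sciences} 62(2):367--375.

Jaeger, M. 2015. Lower complexity bounds for lifted inference. \emph{Theory and Practice of Logic Programming} 15(2):246--263.

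Laurent, M. 1991. Sur quelques r\'esultats r\'ecents de transcendance. \emph{Ast\'erisque} 198--200:209--230.

Marx, D. 2010. Can you beat treewidth? \emph{Theory of Computing} 6:85--112.

Masser, D. 1981. On polynomials and exponential polynomials in several complex variables. \emph{Inventiones Mathematicae} 63:81--95.

Niepert, M., and Van den Broeck, G. 2014. Tractability through exchangeability: A new perspective on efficient probabilistic inference. In \emph{Proceedings of AAAI}. arXiv:1401.1247.

Sauer, T. 2018. Prony's method in several variables: Symbolic solutions by universal interpolation. \emph{Journal of Symbolic Computation} 84:95--112.

Taghipour, N.; Davis, J.; and Blockeel, H. 2013. First-order decomposition trees. In \emph{Proceedings of NIPS}.

T\'oth, J., and Ku\v{z}elka, O. 2024. Complexity of weighted first-order model counting in the two-variable fragment with counting quantifiers: A bound to beat. arXiv:2404.12905.

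Valiant, L., and Vazirani, V. 1986. NP is as easy as detecting unique solutions. \emph{Theoretical Computer Science} 47:85--93.

van Bremen, T., and Ku\v{z}elka, O. 2021. Faster lifting for two-variable logic using cell graphs. In \emph{Proceedings of UAI}.

Van den Broeck, G. 2011. On the completeness of first-order knowledge compilation for lifted probabilistic inference. In \emph{Proceedings of NIPS}.

Van den Broeck, G., and Darwiche, A. 2013. On the complexity and approximation of binary evidence in lifted inference. In \emph{Proceedings of NIPS}.

Waldschmidt, M. 1981. Transcendance et exponentielles en plusieurs variables. \emph{Inventiones Mathematicae} 63:97--127.

\endgroup
\end{document}
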